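# The Limits of Partitioning and Replication in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds can be saved by choosing where the data is stored. A planner inspects the data matrix and assigns its entries to $c$ nodes, possibly with overlaps. The nodes then solve a ridge regression problem by an arbitrary protocol with messages of nearly linear length. For a large square matrix of random signs, we find the smallest squared relative error attainable in $T$ rounds, for every layout of the data. It is the probability that a certain random walk on the entries cannot be cut into $T$ pieces, each stored on a single node. It follows that no balanced partition of the features beats Chebyshev iteration by more than a factor $c/(c-1)$. If each node stores a fraction $c^{-\theta}$ of the matrix and $1/\theta$ is not an integer, the best possible speedup tends to $\lfloor 1/\theta\rfloor$ as $c$ grows. A simple protocol attains this speedup on every matrix.

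## 1. Introduction

Distributed methods are the usual way to fit a linear model whose data does not fit on one computer. They split the data among the nodes of a cluster and alternate local computation with rounds of communication. Examples include the coordinate descent method Hydra (Richtárik & Takáč, 2013), its accelerated version (Fercoq et al., 2014), CoCoA+ (Ma et al., 2015) and statistically preconditioned methods (Hendrikx et al., 2020).

The user of such a method decides where the data goes. Richtárik & Takáč measure the quality of a partition by a partition-induced norm $\sigma'$ and suggest looking for partitions that make it small. One may also cluster correlated features (Scherrer et al., 2012), or store some data on several nodes in order to take several steps per round (Demmel et al., 2008).

However, existing theory does not say how much these choices can achieve. For Hydra itself the partition has a limited effect, but another method might exploit it far better. The lower bounds of Arjevani & Shamir (2015), Lee et al. (2015) and Chen et al. (2017) do not exclude this. They restrict the operations of the method, and they use an adversarial or random allocation of the data.

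**The model.** We let the designer choose both the layout and the method. The layout may depend on the whole data matrix. It may split the matrix by columns, rows or individual entries, and it may replicate them. Local computation is unrestricted. Messages are arbitrary bit strings, long enough to hold many vectors.

**The main insight.** For a random sign matrix, the solution of ridge regression is, up to a vanishing error, a sum of orthogonal contributions of walks through the matrix. In one round, a node can follow a walk for as long as it stores the entries along it. We prove that no protocol can do more: its output is asymptotically uncorrelated with the contribution of the walks that cannot be followed in this way. This gives an exact formula for the optimal error (Theorem 5), with three consequences. Below, $\rho$ is the factor by which one Chebyshev step reduces the error.

- For every balanced partition of the features, however chosen, the optimal contraction per round is $\rho\sqrt{(c-1)/(c-\rho^2)}$.
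- Keeping $o(\sqrt c)$ copies of the data gives no speedup as $c\to\infty$. A $t$-fold speedup takes about $c^{1-1/t}$ copies. Even if every node stores 99% of the matrix, the speedup is only $\Theta(\log c)$.
- Let $\sigma$ bound the squared spectral norm of the data and let $\mu$ be the regularization parameter. With the best partition, accuracy $\epsilon$ still takes $\Omega\big(\sqrt{\min\{\sigma,c\}/\mu}\,\log(1/\epsilon)/\log c\big)$ rounds in the worst case. This is tight up to logarithmic factors.

The lower bounds are high-dimensional: the size of the matrix tends to infinity with all other parameters fixed.

**Outline.** Sections 2 and 3 define the problem and the class of methods. Section 4 derives the formula for the optimal error. Section 5 draws its consequences and compares them with earlier work. Section 6 gives protocols for arbitrary data, and Section 7 lists what remains open.

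## 2. The problem

We consider ridge regression,

$$\min_{x\in\mathbb R^d}\ L(x):=\tfrac12\|Ax-y\|^2+\tfrac\mu2\|x\|^2, \tag{1}$$

where $A\in\mathbb R^{n\times d}$ has columns (features) of unit norm, $y$ is the vector of labels and $\mu>0$. This is a special case of the problem solved by Hydra, so the lower bounds apply to that class too. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

**Accuracy.** Let $x_*$ be the minimizer. The *relative error* of $z$ is $\|z-x_*\|/\|x_*\|$. If $\|A\|^2\le\sigma$, the condition number is at most $\kappa:=1+\sigma/\mu$. Then $T$ steps of Chebyshev iteration give relative error at most $2\rho(\kappa)^T$, where

$$\rho(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**The random instance.** Let $G\in\mathbb R^{n\times n}$ and $y\in\mathbb R^n$ have independent entries, uniform on $\{\pm n^{-1/2}\}$, and take $A=G$. Then $\|G\|^2\to4$ in probability (Geman, 1980). For this instance we write

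$$\rho:=\rho(1+4/\mu),\qquad\text{so that}\qquad (1-\rho)^2=\mu\rho. \tag{2}$$

## 3. Distributed methods

A *method* with $c\geq 2$ nodes, $T\ge1$ rounds and bandwidth $B$ is any procedure of the following form. All parties may use shared randomness.

> **Scheme 1.**
>
> 1. A planner reads $A$ and announces a string $a\in\{0,1\}^B$. The string determines a *layout* $\mathcal L=(\mathcal L_1,\dots,\mathcal L_c)$, where $\mathcal L_l\subseteq[n]\times[d]$. Node $l$ receives the entries of $A$ at the positions $\mathcal L_l$.
> 2. The labels $y$ are given to all nodes.
> 3. In each of $T$ rounds, all nodes simultaneously broadcast $B$ bits each. A message is any function of $a$, $y$, the sender's entries and the messages of earlier rounds.
> 4. The output $z$ is any function of $a$, $y$ and the messages.

We comment on the steps in turn.

**Step 1.** Any assignment of features to nodes, with or without overlaps, can be described by $cd$ bits. So the planner may minimize $\sigma'$, or any other function of $A$ and the partition. The remaining bits can carry results of preprocessing. We say that the method has *storage $p$* if always $|\mathcal L_l|\le pnd$ for all $l$. A balanced partition has storage $1/c$.

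**Step 2.** The planner does not see the labels. Otherwise it could simply announce $x_*$.

**Step 3.** Every node hears every message, so the lower bounds hold on every network. With $B=O(n\log n)$, a node can send a residual vector with $O(\log n)$ bits per entry. This is the kind of message Hydra sends in one iteration.

**Step 4.** A method that keeps its solution distributed can publish it in one extra round.

## 4. Convergence rate analysis

In this section we study the random instance. Limits are taken as $n\to\infty$, along an arbitrary sequence of methods with $c$, $T$ and $\mu$ fixed. Proofs of Lemmas 1–3 are in the appendix.

### 4.1 The key quantity: $\chi_T$

View the positions of $G$ as the edges of the complete bipartite graph between rows and columns. A *walk* of odd length $k$ is a sequence $v_0,\dots,v_k$ in which $v_0,v_2,\dots$ are rows and $v_1,v_3,\dots$ are columns. The *holder set* of an edge is the set of nodes that store it.

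Let $H_1,\dots,H_k$ be the holder sets along a walk. The walk, or this sequence of sets, is *$T$-coverable* if it can be cut into at most $T$ consecutive pieces so that the sets in each piece have a node in common.

Draw an integer $j\ge0$ with probability $(1-\rho^2)\rho^{2j}$, and then a uniformly random walk of length $2j+1$. Define

$$\chi_T(\mathcal L):=\operatorname{Prob}(\text{the walk is not $T$-coverable}). \tag{3}$$

**Lemma 1.**

*(a) If $\mathcal L$ is a balanced partition of the columns, then*

$$\chi_T(\mathcal L)=\Big(\rho^2\,\frac{c-1}{c-\rho^2}\Big)^T\ \ge\ \rho^{2Tc/(c-1)}.$$

*(b) If $\mathcal L$ has storage $p$, and $t\ge1$ is an integer with $\alpha:=cp^{t+1}<1/2$, then*

$$\chi_T(\mathcal L)\ \ge\ \tfrac12\,\rho^{2tT/(1-2\alpha)}.$$

### 4.2 Expansion of the solution in walks

Fix integers $J\ge0$ and $m\ge1$, and set

$$\bar k:=2J+1,\qquad \delta:=\frac1{20\bar k^2},\qquad \Lambda:=n^\delta. \tag{4}$$

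In Sections 4.2 and 4.3, methods are deterministic and $B\le n^{1+\delta}$.

Give row $i$ and column $i$ the color $i\bmod m$. A walk is *colorful* if all its vertices have different colors, as in the color coding of Alon et al. (1995). The *pattern* $w$ of a colorful walk consists of its sequence of colors and its sequence of holder sets. We use only patterns of length at most $\bar k$. They belong to a finite set that depends neither on $n$ nor on the layout.

A *block* is obtained from $G$ by keeping the entries with a given row color, column color and holder set, and replacing all others by zero. A layout has at most $m^22^c$ blocks. For a pattern $w$ of length $k$, let $X_i$ be the block prescribed for the $i$-th edge, transposed if $i$ is odd. Put

$$X_w:=X_k\cdots X_1.$$

The *weight* of a walk is the product of the entries of $G$ along it. Thus the $(v_k,v_0)$ entry of $X_w$ is the total weight of the walks from $v_0$ to $v_k$ with pattern $w$. Since the colors are distinct, $X_1,\dots,X_k$ use disjoint entries of $G$.

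Call a random $n\times n$ matrix a *masked sign matrix* if its entries are independent, and each is either identically zero or uniform on $\{\pm n^{-1/2}\}$. The blocks of a *fixed* layout are of this kind.

**Lemma 2.** *Let $X^1,\dots,X^h$ be independent masked sign matrices. Let $V\in\mathbb R^{n\times M}$ be fixed, with $\|V\|\le1$ and $hM\le n$, and put $Y:=[X^1V,\dots,X^hV]$. Then for all $u>0$:*

*(a) $\operatorname{Prob}(\|Y\|>u)\le81^n e^{-u^2n/8}$.*

*(b) With probability at least $1-2e^{-u^2n/16}$, the matrix $Y$ is within Frobenius distance $u$ of a matrix of operator norm at most $7$.*

For a string $a$, let $\Omega_a$ be the event that all blocks of the layout determined by $a$ have norm at most $\Lambda$. Lemma 2(a), with $h=1$ and $V=I$, gives

$$\sum_a\operatorname{Prob}(\Omega_a\text{ fails})\le 2^B m^22^c\,81^n e^{-n^{1+2\delta}/8}\le e^{-n} \tag{5}$$

for large $n$.

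Let $\mathcal W$ be a set of patterns, and let $\mathcal W_j$ consist of those of length $2j+1$. Let $\pi_j$ be the fraction of all walks of length $2j+1$ that are colorful with pattern in $\mathcal W_j$. Define

$$U_{\mathcal W}:=\sum_{j=0}^J(-1)^j\rho^{j+1}\sum_{w\in\mathcal W_j}X_w,\qquad \nu_{\mathcal W}:=\sum_{j=0}^J\rho^{2j+2}\pi_j,\qquad \nu:=\frac{\rho^2}{1-\rho^2}.$$

The next lemma says that $U_{\mathcal W}y$ behaves like an orthogonal projection of $x_*$, even though the layout depends on $G$.

**Lemma 3.** *Fix $\mathcal W$, and form $U_{\mathcal W}$ and $\nu_{\mathcal W}$ from the layout chosen by the planner. Then, in probability,*

$$\|U_{\mathcal W}y\|^2-\nu_{\mathcal W}\to0,\qquad \langle U_{\mathcal W}y,x_*\rangle-\nu_{\mathcal W}\to0,\qquad \|x_*\|^2\to\nu.$$

### 4.3 Walks that no method can follow

We now come to the central step. Because the nodes store overlapping data, their inputs are not independent, and the usual two-party arguments do not apply. We use an idea from the pointer jumping lower bound of Viola & Wigderson (2009). A message that does not depend on some part of the input is shared by many runs that differ only in that part, so it can be fixed at a small cost per run. In their setting, different runs continue in disjoint subtrees. Here all runs continue with the same matrices, and we must show that they apply these matrices to well spread vectors.

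**Lemma 4.** *Let $w$ be a pattern that is not $T$-coverable. If the output always satisfies $\|z\|\le1$, then $\langle z,X_wy\rangle\to0$ in probability.*

*Proof.* Let $w$ have length $k$ and holder sets $H_1,\dots,H_k$. Write $y=X_0e_1$, where $X_0$ is an independent copy of $G$ and $e_1$ is the first unit vector. Fix $\eta>0$, and call a run of the method *successful* if

$$\langle z,X_k\cdots X_1X_0e_1\rangle\ge\eta\qquad\text{and}\qquad\|X_1\|,\dots,\|X_k\|\le\Lambda.$$

By (5), and since $z$ may be replaced by $-z$, it suffices to show that the probability of success tends to zero. Suppose instead that it is at least $\zeta>0$ for infinitely many $n$. We take such an $n$ to be large.

*Step 1: ordering the messages.* Let $r_\tau$ be the length of the longest $\tau$-coverable prefix of $H_1,\dots,H_k$. Then $0=r_0\le\dots\le r_T<k$. Give the message of node $l$ in round $\tau$ the index

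$$\min\{j>r_{\tau-1}:\ l\notin H_j\}.$$

This index exists, since otherwise $w$ would be $\tau$-coverable. It lies between $r_{\tau-1}+1$ and $r_\tau+1$. Hence a message from an earlier round never has a larger index than a message from a later round.

Let $M_0:=a$, and for $1\le j\le k$ let $M_j$ be the list of messages of index $j$. Each $M_j$ has a fixed length of at most $cTB$ bits. The string $M_0$ does not depend on $X_0$. For $j\ge1$, the senders of $M_j$ store no entry of $X_j$. Computing their messages in the order of the rounds, we obtain:

$$M_j\text{ is a function of }M_0,\dots,M_{j-1}\text{ and the input outside }X_j. \tag{6}$$

In particular, $z$ is a function of $M_0,\dots,M_{k-1}$ and the input outside $X_k$.

*Step 2: fixing the messages.* Put

$$h:=\lfloor n^{1/k}\rfloor,\qquad\gamma:=\Lambda^{-k-2},\qquad\beta_j:=\log\frac1\zeta+\frac{j(cTB+1)}h .$$

We have $\beta_k=O(n^{1+\delta-1/k})$ and $\gamma^2n=n^{1-(2k+4)\delta}$. By (4), $(2k+5)\delta<1/k$. Therefore

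$$\beta_k=o(\gamma^2n),\qquad\gamma^2n\to\infty. \tag{7}$$

For $0\le j\le k$, *experiment $j$* draws $h$ independent copies of each of $X_0,\dots,X_{j-1}$, and one copy of the rest of the input. Each choice $\mathbf i=(i_0,\dots,i_{j-1})\in[h]^j$ of copies defines an input, and hence a run. Experiments 0 and 1 use a single copy of $G$ and need no layout. In experiment 1 we will fix a value of $M_0$. In all later experiments, $X_1,\dots,X_k$ refer to the layout determined by that value, and are drawn as independent masked sign matrices.

Let $V_j$ be the $n\times h^j$ matrix with columns $X_{j-1}^{i_{j-1}}\cdots X_0^{i_0}e_1$, and let $V_0:=e_1$. Call $V_j$ *spread* if

$$V_j=V'+V'',\qquad\|V'\|\le\Lambda^j,\qquad\|V''\|_F\le j\gamma\Lambda^jh^{j/2} \tag{8}$$

for some $V'$ and $V''$. Let $E_j$ be the event in experiment $j$ that

1. all $h^j$ runs are successful;
2. in each run $\mathbf i$, the messages $M_0,\dots,M_{j-1}$ equal prescribed strings, which may depend on $\mathbf i$;
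3. $V_j$ is spread.

We claim that the strings can be prescribed so that

$$\operatorname{Prob}(E_j)\ge\exp(-\beta_jh^j),\qquad 0\le j\le k. \tag{9}$$

For $j=0$ this is our assumption. Suppose it holds for some $j<k$. In experiment $j+1$, let $E'$ be the event that $E_j$ holds with each of the $h$ copies of $X_j$. Conditioning on everything except these copies and applying Jensen's inequality gives

$$\operatorname{Prob}(E')\ge\operatorname{Prob}(E_j)^h\ge\exp(-\beta_jh^{j+1}).$$

Whenever $V_j$ is spread, choose a decomposition (8) as a function of $V_j$. It is independent of the copies of $X_j$, and

$$V_{j+1}=[X_j^1V',\dots,X_j^hV']+[X_j^1V'',\dots,X_j^hV''].$$

On $E'$, the second term has Frobenius norm at most $j\gamma\Lambda^{j+1}h^{(j+1)/2}$. Indeed, it vanishes for $j=0$, and for $j\ge1$ success implies $\|X_j^i\|\le\Lambda$.

To the first term we apply Lemma 2(b), with $V=V'/\Lambda^j$ and $u=\gamma h^{(j+1)/2}$. This is allowed because $h^{j+1}\le n$. Except with probability $2\exp(-\gamma^2nh^{j+1}/16)$, the first term is within Frobenius distance $\gamma\Lambda^jh^{(j+1)/2}$ of a matrix of norm at most $7\Lambda^j\le\Lambda^{j+1}$. By (7), the exceptional probability is at most $\frac12\exp(-\beta_jh^{j+1})$. Hence

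$$\operatorname{Prob}(E'\text{ holds and }V_{j+1}\text{ is spread})\ge\tfrac12\exp(-\beta_jh^{j+1}). \tag{10}$$

On $E'$, the $h$ runs that extend a given $\mathbf i\in[h]^j$ have the same $M_0,\dots,M_{j-1}$, and their inputs differ only in $X_j$. By (6) they have the same $M_j$. So the list of the messages $M_j$ in all $h^{j+1}$ runs takes at most $2^{cTBh^j}$ values on $E'$. Prescribe the value that is most likely on the event in (10). Then

$$\operatorname{Prob}(E_{j+1})\ge\tfrac12\,2^{-cTBh^j}\exp(-\beta_jh^{j+1})\ge\exp(-\beta_{j+1}h^{j+1}).$$

For $j=0$ this step fixes a single value of $M_0$, as promised. This proves (9).

*Step 3: the contradiction.* Consider experiment $k$. For each run, compute an output from the prescribed strings and the input outside $X_k$, as in Step 1. Let $Z$ be the matrix with these $h^k$ columns. Then $\|Z\|_F\le h^{k/2}$, and the pair $(Z,V_k)$ is independent of $X_k$.

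On $E_k$, the columns of $Z$ are the actual outputs, so $\langle Z,X_kV_k\rangle\ge\eta h^k$. Also, by (8),

$$|\langle Z,X_kV''\rangle|\le k\gamma\Lambda^{k+1}h^k=kh^k/\Lambda\le\eta h^k/2.$$

Thus $E_k$ implies $\langle ZV'^T,X_k\rangle\ge\eta h^k/2$. Since $\|ZV'^T\|_F^2\le h^k\Lambda^{2k}$, Hoeffding's inequality for the entries of $X_k$ gives

$$\operatorname{Prob}(E_k)\le\exp\big(-\tfrac18\eta^2\Lambda^{-2k}n\,h^k\big).$$

As $\Lambda^{-2k}\ge\gamma^2$, this contradicts (7) and (9). ∎

### 4.4 The optimal error for every layout

We can now prove that $\chi_T(\mathcal L)$ is the optimal squared relative error.

**Theorem 5.** *For every $\mu>0$ and $\xi>0$ there is $\delta>0$ such that the following holds on the random instance, for all fixed $c$ and $T$. Here $\mathcal L$ denotes the layout chosen by the planner.*

*(i) For every sequence of methods with $B\le n^{1+\delta}$,*

$$\operatorname{Prob}\Big(\|z-x_*\|^2\ge(\chi_T(\mathcal L)-\xi)\,\|x_*\|^2\Big)\to1.$$

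*(ii) For every sequence of planners announcing at most $n^{1+\delta}$ bits, Steps 3 and 4 can be carried out with messages of $O(n\log n)$ bits so that*

$$\operatorname{Prob}\Big(\|z-x_*\|^2\le(\chi_T(\mathcal L)+\xi)\,\|x_*\|^2\Big)\to1.$$

*Proof.* A limit that holds for all sequences of deterministic methods is uniform over such methods. So we may condition on the shared randomness.

Choose $J$ with $\rho^{2J+2}\le\xi/4$, and define $\bar k$ and $\delta$ by (4). Choose $m\ge4(\bar k+1)^2/\xi$. The walk in (3) is longer than $\bar k$ with probability at most $\xi/4$. For $n\ge m$, a random walk of length at most $\bar k$ fails to be colorful with probability at most $(\bar k+1)^2/m\le\xi/4$.

Let $\mathcal C$ be the set of $T$-coverable patterns and $\mathcal N$ the set of the remaining ones. The ratio $\nu_{\mathcal W}/\nu$ is the probability that the walk in (3) is colorful with pattern in $\mathcal W$. Hence

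$$\nu_{\mathcal N}/\nu\ge\chi_T(\mathcal L)-\xi/2,\qquad\nu_{\mathcal C}/\nu\ge1-\chi_T(\mathcal L)-\xi/2. \tag{11}$$

Below, $o(1)$ denotes a term that tends to zero in probability.

(i) We always have $\|x_*\|\le\mu^{-1/2}$. Projecting $z$ on the ball of this radius does not increase the error, so we may assume $\|z\|\le\mu^{-1/2}$. Lemma 4, applied to $\sqrt\mu\,z$ and each of the finitely many $w\in\mathcal N$, gives $\langle z,U_{\mathcal N}y\rangle=o(1)$. By Lemma 3,

$$\|x_*-z\|^2\ge2\langle x_*-z,U_{\mathcal N}y\rangle-\|U_{\mathcal N}y\|^2=\nu_{\mathcal N}+o(1).$$

The claim follows from (11) and $\|x_*\|^2\to\nu$.

(ii) Cut each $w\in\mathcal C$ into at most $T$ pieces, each with a common holder. In round $\tau$, the holder of the $\tau$-th piece applies its blocks to the vector broadcast for $w$ in the previous round, or to $y$ if $\tau=1$. It then broadcasts the result. After $T$ rounds everyone knows $X_wy$ for all $w\in\mathcal C$, and hence $U_{\mathcal C}y$.

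The number of vectors sent does not depend on $n$. Every block has norm at most $\sqrt n$, so $O(\log n)$ bits per entry make the total rounding error $o(1)$. Finally, Lemma 3 gives $\|x_*-U_{\mathcal C}y\|^2=\nu-\nu_{\mathcal C}+o(1)$, and (11) completes the proof. ∎

## 5. Discussion

We first work out what Theorem 5 says about the design of a distributed method, and then relate it to earlier results. Throughout, the bandwidth is $B=(n+d)^{1+o(1)}$, so the theorem applies with every $\xi>0$.

### 5.1 Consequences for the choice of layout

**The effect of the partition.** By Lemma 1(a), on the random instance all balanced partitions of the features are equally good, including the one that minimizes $\sigma'$. The optimal relative error after $T$ rounds is

$$\Big(\rho\sqrt{\frac{c-1}{c-\rho^2}}\Big)^T\ \ge\ \rho^{Tc/(c-1)}.$$

Thus the choice of partition, unlimited local computation and arbitrary encoding of messages together improve the Chebyshev exponent by a factor of at most $c/(c-1)$.

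**Speedup by replication.** Let $T_*(\epsilon)$ be the smallest $T$ for which some sequence of methods with storage $p$ reaches relative error $\epsilon$ on the random instance, with probability at least $1/2$ for all large $n$.

**Corollary 6.** *Let $p=c^{-\theta}$, where $0<\theta<1$ and $1/\theta$ is not an integer. Put $t:=\lfloor1/\theta\rfloor$ and $\alpha:=c^{1-\theta(t+1)}$, so that $\alpha\to0$ as $c\to\infty$. For all sufficiently large $c$ and all $0<\epsilon<1/2$,*

$$(1-2\alpha)\,\frac{\log(1/(2\epsilon))}{t\log(1/\rho)}\ \le\ T_*(\epsilon)\ \le\ \frac{\log(2/\epsilon)}{t\log(1/\rho)}+1 .$$

*Proof.* By Lemma 1(b) and Theorem 5(i) with small $\xi$, with probability tending to one,

$$\|z-x_*\|>\tfrac12\rho^{tT/(1-2\alpha)}\|x_*\|. \tag{12}$$

This gives the lower bound. For the upper bound, use Proposition 8 below with $g=\lceil2t/p\rceil$ groups. Since $\theta t<1$, we have $\binom gt\le c$ for large $c$. If $T$ is the least integer exceeding $\log(2/\epsilon)/(t\log(1/\rho))$, then $2\rho^{tT}<\epsilon$. The strict inequality absorbs the rounding of messages and the difference between $\|G\|^2$ and $4$. ∎

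The same argument gives the last three rows of Table 1. The speedup is a staircase in the storage: extra memory is useless until it reaches the next threshold $c^{-1/t}$.

| storage per node | optimal speedup over Chebyshev iteration |
|---|---|
| balanced partition of the features | at most $c/(c-1)$ |
| $1/c\le p\ll c^{-1/2}$ | $1+o(1)$ |
| $c^{-1/t}\ll p\ll c^{-1/(t+1)}$ | $t+o(1)$ |
| constant $p<1$ | $\Theta(\log c)$ |

*Table 1. The factor by which the best layout and method improve the exponent of convergence on the random instance. Asymptotic notation refers to $c\to\infty$.*

**The effect of $\sigma$.** A large spectral norm makes the problem harder until $\sigma$ reaches $1/p$.

**Corollary 7.** *Let $\sigma\ge5$, $0<\mu\le1$, $1/c\le p\le1/2$ and $0<\epsilon\le1/4$. Put $\bar\sigma:=\min\{\sigma,1/p\}$. Suppose that methods with storage $p$ and $T$ rounds reach relative error $\epsilon$, with probability at least $1/2$, on all instances of (1) of all sizes with $\|A\|^2\le\sigma$. Then*

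$$T\ \ge\ \frac17\sqrt{\frac{\bar\sigma}\mu}\times\frac{\log(2/(p\bar\sigma))}{\log(4c)}\times\log\frac1{2\epsilon}. \tag{13}$$

*Proof.* Let $K:=\max\{1,\lfloor\bar\sigma/5\rfloor\}$, so that $\bar\sigma/10\le K\le\bar\sigma/2$ and $4K<\sigma$. Take $A=[G,\dots,G]$ with $K$ copies. Then $\|A\|^2\le\sigma$ with probability tending to one.

The solution is $x_*=(u_*,\dots,u_*)/K$, where $u_*$ solves the random instance with parameter $\mu/K$. If $z=(z_1,\dots,z_K)$ has relative error at most $\epsilon$, then by the Cauchy–Schwarz inequality so does $\sum_iz_i$ as an approximation of $u_*$. We have therefore obtained a method for the random instance with storage $pK$.

Take $t:=\lfloor\log(4c)/\log(1/(pK))\rfloor\ge1$. Then $c(pK)^{t+1}<1/4$, and (12) gives $\epsilon>\frac12\rho^{2tT}$, where now $\rho=\rho(1+4K/\mu)$. By (2), $\log(1/\rho)\le\rho^{-1/2}-\rho^{1/2}=\sqrt{\mu/K}$. Hence $2tT\sqrt{\mu/K}\ge\log(1/(2\epsilon))$, which implies (13). ∎

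For $\sigma\le5p^{-0.9}$, Proposition 8 matches (13) up to a constant factor. Apart from rounding to integers, the worst-case number of rounds with the best layout is then

$$\Theta\Big(\sqrt{\frac\sigma\mu}\times\frac{\log(1/p)}{\log c}\times\log\frac1\epsilon\Big).$$

For all larger $\sigma$, Propositions 8 and 9 match (13) within a factor $O(\log c)$, provided $\epsilon\le1/\kappa$.

### 5.2 Comparison with other results

**Analyses of particular methods.** Richtárik & Takáč (2013) and Fercoq et al. (2014) bound the effect of the partition on their stepsizes. Mendler-Dünner & Lucchi (2020) study block-diagonal preconditioning with repeated repartitioning. Theorem 5 covers all methods at once, for any layout that is chosen before the iterations start.

**Lower bounds on rounds.** The multi-round bounds of Arjevani & Shamir (2015), and those of Chen et al. (2017) for partitioned features, use an adversarial partition and restrict how iterates are formed. The closest result to (13) is that of Lee et al. (2015). They obtain a bound that corresponds to $\sqrt{c/\mu}$, up to logarithms, for randomly allocated data and a class of first-order methods. Our bound allows the best layout and any protocol. On the random instance it also identifies the exact rate.

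**Lower bounds on bits.** Tsitsiklis & Luo (1987), Vempala et al. (2020) and Ghadiri et al. (2024) treat unrestricted protocols. They bound the total communication for a worst-case split of the input. Letting the protocol choose the split goes back to the best-partition model of Papadimitriou & Sipser (1984). In that model the split has no overlaps and does not depend on the input.

**Communication-avoiding solvers.** Demmel et al. (2008) use replication to take several Krylov steps per round on sparse matrices. Solomonik et al. (2014) prove trade-offs for schedules of a given dependency graph. Corollary 6 gives the trade-off for dense matrices without fixing the computation.

## 6. Protocols for arbitrary data

The protocols below combine known ingredients, and serve to show that the lower bounds are tight. We describe them in exact arithmetic. When $\|y\|\le1$ and all parameters other than $n$ and $d$ are fixed, they compose a bounded number of linear maps of bounded norm. Rounding to $O(\log(nd))$ bits per number then changes the output by at most $1/n$. Write $C:=AA^T$.

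### 6.1 Basic protocol

Split the features into $g$ groups of nearly equal size, and give each set of $t$ groups to its own node. Suri & Vassilvitskii (2011) use this layout, with $t=3$, to count triangles.

**Proposition 8.** *Let $\|A\|^2\le\sigma$, $1\le t\le g$ and $\binom gt\le c$. With at most $t\lceil d/g\rceil$ features per node, $T$ rounds suffice for relative error $2\rho(\kappa)^{tT}$. Each node sends at most $t$ vectors per round.*

*Proof.* Chebyshev approximation gives a polynomial $r$ of degree less than $tT$ with $|1-(\lambda+\mu)r(\lambda)|\le2\rho(\kappa)^{tT}$ on $[0,\sigma]$. Hence $z:=r(A^TA)A^Ty=A^Tr(C)y$ has the required error.

Let $A_1,\dots,A_g$ be the groups, so that $C=\sum_bA_bA_b^T$. For $i\le t$, each term in the expansion of $C^i$ involves at most $t$ groups, and we assign it to one node that stores them. Given a common vector $v$, each node broadcasts the sum of its terms of $C^iv$, for $i=1,\dots,t$. After $T-1$ rounds everyone knows $C^iy$ for all $i\le t(T-1)$.

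We can now write $z=\sum_{i<t}A^TC^iv_i$ with known vectors $v_i$. Each term of $A_b^TC^iv_i$ again involves at most $t$ groups, so one more round gives $z$. ∎

For $1/c\le p\le1/2$, take $t=\max\{1,\lfloor\log c/\log(2e/p)\rfloor\}$ and $g=\lceil t/p\rceil$. Then $\binom gt\le c$, the storage is at most $p$ up to the rounding of group sizes, and $t=\Omega(\log c/\log(1/p))$.

### 6.2 Preconditioned protocol

For $\sigma>1/p$ it is better to keep a preconditioner on one node, as in Hendrikx et al. (2020). Since the planner sees $A$, it can select this preconditioner deterministically, which avoids a factor depending on $n$.

**Proposition 9.** *Let $\|A\|^2\le\sigma$, $0<\mu,\epsilon\le1$ and $1/c\le p\le1$, and let $c$ divide $d$. There is a partition of the features with storage $p$ for which $O\big((p\mu)^{-1/2}\log(2\kappa/\epsilon)\big)$ rounds suffice for relative error $\epsilon$.*

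*Proof.* We use the following result of Cohen et al. (2016). If $\sum_iu_iu_i^T\preceq I$ and $\sum_i\|u_i\|^2\le R$ with $R\ge1$, there are weights $\omega_i\ge0$, of which $O(R)$ are nonzero, such that $\|\sum_i(\omega_i-1)u_iu_i^T\|\le1/2$.

Let $\lambda$ be a large constant multiple of $1/p$. If $\lambda>d$, then $\|A\|^2\le\lambda$ and Proposition 8 with $t=1$ suffices. Otherwise, apply the result to $u_i=(C+\lambda I)^{-1/2}A_{:i}$ with $R=d/\lambda$. We obtain a matrix $P=\sum_i\omega_iA_{:i}A_{:i}^T+\lambda I$ that uses at most $pd$ features and satisfies

$$\tfrac12(C+\lambda I)\preceq P\preceq\tfrac32(C+\lambda I).$$

The planner announces the weights and chooses a partition in which node 1 owns these features. The condition number of $C+\mu I$ relative to $P$ is at most $3\lambda/\mu$.

Put $b:=A^Ty$. Then $x_*=(b-A^Tv)/\mu$, where $(C+\mu I)v=Ab$. In the norm defined by $C+\mu I$, the vector $v$ has norm at most $\|b\|\le\kappa\mu\|x_*\|$. So it suffices to find $v$ with relative error $\epsilon/\kappa$ in this norm. Preconditioned Chebyshev iteration does so in $O(\sqrt{\lambda/\mu}\log(2\kappa/\epsilon))$ steps of two rounds each. ∎

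## 7. Extensions

We leave three questions open. First, Theorem 5 needs $n$ to be very large in terms of $c$, $T$ and $1/\mu$. We do not know whether polynomially large $n$ suffices. Second, the exponent $\delta$ in (4) is small, whereas the formula might hold for all $B=o(n^2)$. Third, a factor $O(\log c)$ separates our worst-case bounds when $\sigma$ is close to $1/p$ or larger.

## Appendix A. Proof of Lemma 1

(a) A walk of length $2j+1$ visits $j+1$ independent uniform columns, and each edge is stored only by the owner of its column. So the walk fails to be $T$-coverable exactly when the owner changes at least $T$ times.

After each column, the walk stops with probability $1-\rho^2$. It continues with the same owner with probability $\rho^2/c$, and with a new owner with probability $\rho^2(1-1/c)$. The probability of at least one further change is therefore

$$\frac{\rho^2(1-1/c)}{1-\rho^2/c}=\rho^2\,\frac{c-1}{c-\rho^2},$$

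independently of the past. This proves the formula. The inequality follows from

$$\frac{c-\rho^2}{c-1}\le\exp\Big(\frac{1-\rho^2}{c-1}\Big)\le\rho^{-2/(c-1)}.$$

(b) Fix $j$. The $j+1$ odd-numbered edges of the walk are independent and uniform. Let $N$ count the windows of $t+1$ consecutive terms of this sequence that are stored entirely on some node. Then $\mathbf E[N]\le(j+1)cp^{t+1}=(j+1)\alpha$.

A piece of the walk that contains $\ell$ odd-numbered edges contains at least $\ell-t$ windows. So a $T$-coverable walk has $N\ge j+1-tT$. Put $s:=tT/(1-2\alpha)$. If $j+1>s$, then $j+1-tT>2\alpha(j+1)$, and by Markov's inequality the walk is $T$-coverable with probability at most $1/2$. Finally, $\operatorname{Prob}(j+1>s)=\rho^{2\lfloor s\rfloor}\ge\rho^{2s}$. ∎

## Appendix B. Proof of Lemma 2

(a) Let $x$ and $v=(v_1,\dots,v_h)$ be unit vectors. Then $x^TYv=\sum_ix^TX^iVv_i$ is a linear combination of independent signs. Its squared coefficients sum to at most $n^{-1}\sum_i\|Vv_i\|^2\le1/n$. Hoeffding's inequality gives $\operatorname{Prob}(x^TYv>u/2)\le e^{-u^2n/8}$.

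Both unit spheres have $\frac14$-nets of size at most $9^n$, and $\|Y\|$ is at most twice the maximum of $x^TYv$ over these nets. A union bound proves the claim.

(b) Let $f$ be the Frobenius distance from $Y$ to the convex set of matrices of norm at most $7$. As a function of the underlying signs, $f$ is convex and $n^{-1/2}$-Lipschitz. By (a), it vanishes with probability at least $1/2$, so zero is a median.

The inequality of Talagrand (1995) states that a convex $\ell$-Lipschitz function of independent signs exceeds its median by $u$ with probability at most $2e^{-u^2/(16\ell^2)}$. Applying it to $f$ proves the claim. ∎

## Appendix C. Proof of Lemma 3

Write $U=U_{\mathcal W}$ and $F:=G^T(GG^T+\mu I)^{-1}$, so that $x_*=Fy$. We study

$$Y_1:=\|U\|_F^2/n,\qquad Y_2:=\langle U,F\rangle/n,\qquad Y_3:=\|F\|_F^2/n.$$

**1. The spectral expansion.** Let

$$W:=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad\varphi(\lambda):=\frac\lambda{\lambda^2+\mu},\qquad\text{so that}\qquad\varphi(W)=\begin{pmatrix}0&F^T\\F&0\end{pmatrix}.$$

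By the Marchenko–Pastur law, the expected spectral distribution of $W$ converges, together with all its moments, to the semicircle law on $[-2,2]$. Integrals below are with respect to this law.

Its orthonormal polynomials are given by $P_0=1$, $P_1=\lambda$ and $P_{k+1}=\lambda P_k-P_{k-1}$. For $|s|<1$ they satisfy $\sum_kP_k(\lambda)s^k=(1-\lambda s+s^2)^{-1}$, uniformly on $[-2,2]$. Put $s=\mathrm i\sqrt\rho$, take imaginary parts and use (2). This gives

$$\varphi=\sum_{j\ge0}(-1)^j\rho^{j+1}P_{2j+1}. \tag{14}$$

In particular, $\mathbf E[Y_3]\to\int\varphi^2=\nu$.

**2. Self-avoiding walks.** In this step, walks may have any length and may start on either side of the graph. Let $N_k$ be the $2n\times2n$ matrix whose entries are the total weights of the nonbacktracking walks of length $k$ between two vertices. Define $S_k$ in the same way from self-avoiding walks. As in Sodin (2007),

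$$N_1=W,\qquad N_2=W^2-I,\qquad N_{k+1}=WN_k-(1-1/n)N_{k-1}\quad(k\ge2).$$

So $N_k$ is a polynomial in $W$ whose coefficients tend to those of $P_k$. Hence

$$\mathbf E\|N_k\|_F^2/(2n)\to1,\qquad\mathbf E\langle N_k,\varphi(W)\rangle/(2n)\to\int\varphi P_k.$$

Distinct self-avoiding walks with the same start and end have different edge sets, so their weights are orthogonal random variables. Counting these walks gives $\mathbf E\|S_k\|_F^2/(2n)\to1$. Every product of entries of $G$ has nonnegative expectation, so $\mathbf E\langle N_k-S_k,S_k\rangle\ge0$. Therefore

$$\mathbf E\|N_k-S_k\|_F^2\le\mathbf E\|N_k\|_F^2-\mathbf E\|S_k\|_F^2=o(n).$$

Since $\varphi$ is bounded, it follows that $\mathbf E\langle S_k,\varphi(W)\rangle/(2n)\to\int\varphi P_k$.

Now let $k=2j+1$. For a self-avoiding walk from a row $v_0$ to a column $v_k$, put

$$f_k:=n^k\,\mathbf E\big[F_{v_kv_0}\times(\text{weight of the walk})\big].$$

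By symmetry under permutations of rows and of columns, $f_k$ does not depend on the walk. There are $(1-o(1))n^{k+1}$ such walks. The last limit and (14) thus give

$$f_{2j+1}\to(-1)^j\rho^{j+1}. \tag{15}$$

**3. Expectations for a fixed layout.** Colorful walks are self-avoiding. Orthogonality of their weights gives $\mathbf E[Y_1]=\nu_{\mathcal W}$. By (15),

$$\mathbf E[Y_2]=\sum_{j=0}^J(-1)^j\rho^{j+1}f_{2j+1}\pi_j=\nu_{\mathcal W}+o(1),$$

uniformly over layouts.

**4. Concentration for all layouts at once.** Fix a string $a$, and let $Y$ be one of $Y_1,Y_2,Y_3$ for its layout. Suppose that $G,G'\in\Omega_a$ differ in $D$ entries, so that $\|G-G'\|_F=2\sqrt{D/n}$. Telescoping the products gives

$$\|U\|,\|U'\|=O(\Lambda^{\bar k}),\qquad\|U-U'\|_F=O(\Lambda^{\bar k})\,\|G-G'\|_F.$$

Since $\varphi(W)=\operatorname{Re}\,(W-\mathrm i\sqrt\mu I)^{-1}$, the resolvent identity gives $\|F-F'\|_F\le\|G-G'\|_F/\mu$. Also $\|F\|\le\mu^{-1/2}$. Consequently,

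$$|Y(G)-Y(G')|=O\big(\Lambda^{2\bar k}\sqrt D/n\big). \tag{16}$$

By the bounded differences inequality (McDiarmid, 1989), two subsets of the cube of dimension $n^2$, each of measure at least $e^{-n^{3/2}}$, are within Hamming distance $2n^{7/4}$ of each other.

Let $s_-$ be the smallest number with $\operatorname{Prob}(\Omega_a,\ Y\le s_-)\ge e^{-n^{3/2}}$. Let $s_+$ be the largest number with $\operatorname{Prob}(\Omega_a,\ Y\ge s_+)\ge e^{-n^{3/2}}$. By (16) and (4),

$$s_+-s_-=O(\Lambda^{2\bar k}n^{-1/8})=o(1).$$

The variable $Y$ lies outside $[s_-,s_+]$ with probability at most $2e^{-n^{3/2}}+\operatorname{Prob}(\Omega_a\text{ fails})$. Since $|Y|$ is always bounded by a polynomial in $n$, its mean is within $o(1)$ of this interval.

Sum the exceptional probabilities over the $2^B$ strings $a$, using (5) and $\delta<1/2$. With probability tending to one, we obtain

$$Y_1=\nu_{\mathcal W}+o(1),\qquad Y_2=\nu_{\mathcal W}+o(1),\qquad Y_3=\nu+o(1)$$

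for all strings simultaneously, and hence for the one chosen by the planner.

**5. The labels.** The vector $y$ is independent of $G$ and of the layout. For a fixed matrix $Q$, the variable $y^TQy$ has mean $\operatorname{tr}(Q)/n$ and variance at most $2\|Q\|^2/n$. Apply this, conditionally on $G$, to $Q=U^TU$, $U^TF$ and $F^TF$. The means are $Y_1$, $Y_2$ and $Y_3$. On $\bigcap_a\Omega_a$ the variances are $O(\Lambda^{4\bar k}/n)=o(1)$. Chebyshev's inequality completes the proof. ∎
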